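# On the Acceleration of Q-linearly Convergent Line Search Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast a line search method can be if the 2-norm of the error may never increase from one gradient evaluation to the next. For smooth strongly convex functions with condition number $\kappa$, we give a restart rule for Nesterov's method under which every step contracts the error, and the initial error is halved in $O(\kappa^{2/3})$ iterations. Only the Lipschitz constant of the gradient has to be known. We also prove that the optimal order $\sqrt\kappa$ is out of reach. In high dimension, every deterministic line search method that is given only this constant, and is monotone on all strongly convex functions with this constant, needs $\Omega(\kappa^{5/8})$ iterations in the worst case. This holds even with unlimited memory and exact subspace searches. The corresponding bounds on the objective error for convex functions are $O(k^{-3/2})$ and $\Omega(k^{-8/5})$. The gap between the exponents is left open.

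**Keywords:** Q-linear convergence, line search, acceleration, restart, lower complexity bound.

## 1 Introduction

A line search method for the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

evaluates one gradient $g_k=\nabla f(x_k)$ per iteration and moves to

$$x_{k+1}=x_k+\alpha_kd_k . \tag{1.2}$$

The direction $d_k$ is built from the gradients seen so far, and $\alpha_k$ is found from values of $f$ at trial points. We assume that $f$ is convex, that it attains its minimum $f^*$ at some $x^*$, and that it is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz in the 2-norm $\|\cdot\|$. If $f$ is $\mu$-strongly convex, we write $\kappa=L/\mu$.

For strictly convex quadratics with $\kappa>1$, Yuan (2010) proved that steepest descent with exact line searches satisfies

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}<\frac{\kappa-1}{\kappa+1/\sqrt{2\kappa}} . \tag{1.3}$$

In particular, the method has the Fejér monotonicity property

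$$\|x_{k+1}-x^*\|\le\|x_k-x^*\|\qquad\text{for all }k. \tag{1.4}$$

On quadratics this property costs nothing. The conjugate gradient method also has it (Hestenes and Stiefel, 1952), and halves the initial error in $O(\sqrt\kappa)$ iterations.

For general $f$, the classical methods offer one of these two guarantees. The gradient method with step-size $1/L$, or with backtracking, satisfies (1.4) (see Böhm and Daniilidis, 2020), but needs of order $\kappa$ iterations. The method of Nesterov (1983) needs $O(\sqrt\kappa)$ iterations, which is optimal (Nemirovski and Yudin, 1983), but its iterates can move away from $x^*$. The long step-sizes of Altschuler and Parrilo (2025) give the exponent $0.786\ldots$, which is the best possible for predetermined step-sizes (Jeong and Hong, 2026), and they also violate (1.4). Safeguards and restarts against the oscillations of Nesterov's method were studied by Beck and Teboulle (2009), Giselsson and Boyd (2014), O'Donoghue and Candès (2015), and Su et al. (2016). Their tests control function values, gradients or step lengths, rather than the distance to the solution.

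We show that for line search methods (1.4) allows acceleration by a power of $\kappa$, but rules out full acceleration. First, we construct a method that knows only $L$ and satisfies

$$\|x_{k+1}-x^*\|\le\Big(1-\frac1\kappa\Big)\|x_k-x^*\|\ \text{ for all }k,\qquad \|x_k-x^*\|\le\epsilon\|x_0-x^*\|\ \text{ for }k\ge C\kappa^{2/3}\log\frac2\epsilon . \tag{1.5}$$

Second, consider any deterministic method that knows only $L$, evaluates gradients only at its iterates, and satisfies (1.4) on all $L$-smooth strongly convex functions. If $\kappa$ and $n$ are large, there is a problem on which

$$\|x_k-x^*\|\ge\tfrac12\|x_0-x^*\|\qquad\text{for all }k\le c\,\kappa^{5/8}. \tag{1.6}$$

This remains true if the method can see $f$ on the whole subspace spanned by its past gradients and iterates. Here and below, $C$ and $c$ denote positive absolute constants.

Section 2 rewrites $f$ as a Moreau envelope and states the method, and Section 3 estimates its progress between restarts. Section 4 describes the steps that (1.4) permits. Section 5 constructs a function on which such steps are slow. The two main theorems are collected in Section 6, and some remarks close the paper.

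## 2 Reformulation

In this section and the next we replace $f$ by $f/L$, so that $L=1$. The values $f_\alpha$ and gradients $g_\alpha$ of a 1-smooth convex function at points $x_\alpha$ satisfy the standard inequality

$$f_\beta\ge f_\alpha+g_\alpha^T(x_\beta-x_\alpha)+\tfrac12\|g_\beta-g_\alpha\|^2 . \tag{2.1}$$

We need the converse, which is due to Taylor et al. (2017) for finite families and to Azagra and Mudarra (2017) in general.

**Lemma 2.1.** *Let a nonempty family of triples $(x_\alpha,f_\alpha,g_\alpha)$ satisfy (2.1) for all $\alpha,\beta$. Define*

$$\ell_\alpha(y)=f_\alpha+g_\alpha^T(y-x_\alpha)+\tfrac12\|g_\alpha\|^2,\qquad \varphi=\sup_\alpha\ell_\alpha,\qquad y_\alpha=x_\alpha-g_\alpha . \tag{2.2}$$

*Then $\varphi(y_\alpha)=\ell_\alpha(y_\alpha)=f_\alpha-\frac12\|g_\alpha\|^2$. The Moreau envelope*

$$x\mapsto\min_y\{\varphi(y)+\tfrac12\|y-x\|^2\} \tag{2.3}$$

*is convex and 1-smooth, with value $f_\alpha$ and gradient $g_\alpha$ at $x_\alpha$.*

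*Proof.* Inequality (2.1) is the same as $\ell_\alpha(y_\beta)\le\ell_\beta(y_\beta)$. Hence $\varphi$ is a closed proper convex function and $g_\beta\in\partial\varphi(y_\beta)$. This says that $y_\beta$ attains the minimum in (2.3) for $x=x_\beta$. The remaining claims are standard properties of the envelope. □

Apply the lemma to all the triples $(x,f(x),\nabla f(x))$, and write $\ell_x$ for the affine functions in (2.2). Then $f$ equals (2.3). Consequently $f\le\varphi$ and $\varphi(x^*)=f^*$, and

$$f\ge\psi-\tfrac12\|\nabla\psi\|^2\qquad\text{for every affine function }\psi\le\varphi . \tag{2.4}$$

The method stores one such affine function.

**Algorithm 2.2.** Given $x_0$, set $a_0=1$ and $\psi_0=\ell_{x_0}$. For $k=0,1,\dots$:

1. Let $y_k=x_k-g_k$, $v_k=\nabla\psi_k$ and $a=a_k+\frac14$. If
$$f\big(y_k-(a-1)v_k\big)\le\psi_k(y_k)-\frac a2\|v_k\|^2, \tag{2.5}$$
set $a_{k+1}=a$. Otherwise restart by setting $a_{k+1}=1$.

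2. Set
$$x_{k+1}=y_k-(a_{k+1}-1)v_k,\qquad \psi_{k+1}=\Big(1-\frac1{a_{k+1}}\Big)\psi_k+\frac1{a_{k+1}}\,\ell_{x_{k+1}} . \tag{2.6}$$

An iteration costs one gradient, two function values and $O(n)$ further operations. From (2.6) we get

$$y_{k+1}=y_k-a_{k+1}v_{k+1}. \tag{2.7}$$

Thus, between restarts, the algorithm is Nesterov's iteration with momentum coefficients $j/(j+3)$, one of the family analysed by Su et al. (2016). What is new is the restart test (2.5) and its analysis. The test is an Armijo condition measured from $\psi_k$, and it is related to the relative error criterion of Solodov and Svaiter (1999).

Whether or not (2.5) holds, we have

$$f(x_{k+1})\le\varphi(y_k)=f(x_k)-\tfrac12\|g_k\|^2 . \tag{2.8}$$

By convexity and (2.8), every $z\in\mathbb R^n$ satisfies

$$\|y_k-z\|^2\le\|x_k-z\|^2-2\big(f(x_{k+1})-f(z)\big). \tag{2.9}$$

If (2.5) holds, then (2.4) gives

$$v_k^T(y_k-z)=\psi_k(y_k)-\psi_k(z)\ge f(x_{k+1})-f(z)+\frac{a_{k+1}-1}{2}\|v_k\|^2 .$$

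Expanding the square, we obtain

$$\|x_{k+1}-z\|^2\le\|y_k-z\|^2-2(a_{k+1}-1)\big(f(x_{k+1})-f(z)\big), \tag{2.10}$$

which is also true, trivially, at a restart. Adding (2.9) and (2.10) yields

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2a_{k+1}\big(f(x_{k+1})-f(z)\big)\qquad\text{for all }k\text{ and }z. \tag{2.11}$$

## 3 The Restart Cycles

By (2.11), the method is fast when restarts are rare. We show that frequent restarts reduce a second quantity, a smoothed gradient norm. A similar alternative underlies the conjugate subgradient method of Wolfe (1975).

A *cycle* is a maximal run of indices along which $a_k=1,\frac54,\frac64,\dots$. Consider a finite cycle other than the first. Renumber its indices as $j=1,\dots,m$, so that index $0$ is the last one of the preceding cycle. Then

$$a_j=\frac{j+3}4,\qquad A_j:=\sum_{i=1}^ja_i=\frac{j(j+7)}8 .$$

For the analysis only, we define the quantities with index $m+1$ as if the rejected trial point had been accepted. Put

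$$\varphi_j=\varphi(y_j),\qquad \eta_j=\varphi_j-\psi_j(y_j)\ge0,$$

and note that $\eta_1=0$. For $2\le j\le m+1$, put $D_j=v_j-v_{j-1}$ and

$$\hat\eta_j=\varphi_j-\psi_{j-1}(y_j)=\frac{a_j}{a_j-1}\eta_j,\qquad b_j=\varphi_{j-1}-\ell_{x_j}(y_{j-1})\ge0,\qquad \varepsilon_j=\hat\eta_j+\frac{a_j^2}2\|D_j\|^2 .$$

By (2.7), the decrease of $\varphi$ has the two expressions

$$\varphi_{j-1}-\varphi_j=\eta_{j-1}-\hat\eta_j+a_jv_{j-1}^Tv_j=b_j+a_jg_j^Tv_j . \tag{3.1}$$

Since $g_j=v_{j-1}+a_jD_j$, comparing them gives

$$\varepsilon_j+b_j=\eta_{j-1}+\frac{a_j^2}2\big(\|v_{j-1}\|^2-\|v_j\|^2\big). \tag{3.2}$$

Moreover,

$$f(x_j)=\varphi_j+\tfrac12\|g_j\|^2=\psi_{j-1}(y_{j-1})+\varepsilon_j-(a_j-\tfrac12)\|v_{j-1}\|^2 .$$

Hence the test (2.5) for the point $x_j$ is equivalent to

$$2\varepsilon_j\le(a_j-1)\|v_{j-1}\|^2 . \tag{3.3}$$

This holds for $2\le j\le m$ and fails for $j=m+1$. When it holds, $(a_j-1)/a_j^2\le\frac14$ gives $\|D_j\|\le\frac12\|v_{j-1}\|$, and so $\|v_{j-1}\|\le2\|v_j\|$. As $\eta_j\le\varepsilon_j$, it follows that

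$$2\eta_j\le(j-1)\|v_j\|^2,\qquad 1\le j\le m. \tag{3.4}$$

**Lemma 3.1.** *Let $E=A_m\|v_m\|^2+2\eta_m$. Then*

$$2(\varphi_0-\varphi_m)\ge\sum_{j=1}^ma_j\|v_j\|^2+E . \tag{3.5}$$

*Proof.* The inequality $\varphi_0\ge\ell_{x_1}(y_0)$ reads $\varphi_0-\varphi_1\ge\|v_1\|^2$. For $j\ge2$, relations (3.1) and (3.2), with $b_j\ge 0$ and $A_j\ge a_j$, give

$$\begin{aligned}
&\varphi_{j-1}-\varphi_j-\frac{a_j+A_j}2\|v_j\|^2+\frac{A_{j-1}}2\|v_{j-1}\|^2\\
&\qquad=\eta_{j-1}-\hat\eta_j-\frac{a_j}2\|D_j\|^2+\frac{A_j}2\big(\|v_{j-1}\|^2-\|v_j\|^2\big)\ \ge\ \Big(\frac{A_j}{a_j^2}-1\Big)(\hat\eta_j-\eta_{j-1}).
\end{aligned}$$

Let $q_j=(j+9)/(j+3)$, which is decreasing and greater than 1. We have $A_j/a_j^2-1=q_j(a_j-1)/a_j$. Therefore the last expression is at least $q_j\eta_j-q_{j-1}\eta_{j-1}$. Summation over $j$ proves (3.5). □

For $T\ge1$ and $\varphi(y)<\infty$, define

$$\Gamma_T(y)=\frac2T\max_p\Big\{\varphi(y)-\varphi(p)-\frac{\|p-y\|^2}{2T}\Big\}\ge0 .$$

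For every affine $\psi\le\varphi$,

$$\Gamma_T(y)\le\|\nabla\psi\|^2+\frac2T\big(\varphi(y)-\psi(y)\big). \tag{3.6}$$

Equality holds for the affine function that supports $\varphi$ at the maximizer $p$ with gradient $(y-p)/T$. In particular, $\Gamma_T(y)$ is nonincreasing in $T$.

Let $\delta=\varphi(y)-f^*$ and $\|y-x^*\|\le R$. Using $\varphi\ge f^*$ on one side, and the point $p=y+t(x^*-y)$ with $t=\min\{1,T\delta/R^2\}$ on the other, we find

$$\min\Big\{\frac\delta T,\frac{\delta^2}{R^2}\Big\}\le\Gamma_T(y)\le\frac{2\delta}T . \tag{3.7}$$

**Lemma 3.2.** *Let $W_T=\varphi-f^*+\frac1{64}T^{3/2}\Gamma_T$. For every $T\ge1$,*

$$W_T(y_0)-W_T(y_m)\ge2^{-11}\frac m{T+m}\,T^{3/2}\,\Gamma_T(y_m). \tag{3.8}$$

*Proof.* Write $A=A_m$, $\Gamma=\Gamma_T(y_0)$ and $\Gamma'=\Gamma_T(y_m)$. Let $\psi$ give equality in (3.6) at $y_0$. Its gradient $w$ satisfies $\|w\|^2\le\Gamma$. Applying (3.6) at $y_m$ with the same $\psi$, we get

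$$T\Gamma'\le T\Gamma-2(\varphi_0-\varphi_m)+2\sum_{j=1}^ma_jw^Tv_j .$$

Since $2w^Tv_j\le\Gamma+\|v_j\|^2$, Lemma 3.1 gives

$$T\Gamma'+E\le(T+A)\Gamma . \tag{3.9}$$

The choice $\psi=\psi_m$ in (3.6) gives

$$\Gamma'\le\|v_m\|^2+2\eta_m/T . \tag{3.10}$$

*Long cycles: $A>T/4$.* By (3.4) and (3.10), $E\ge A\|v_m\|^2\ge AT\Gamma'/(T+m)$. Then (3.9) implies $\Gamma\ge T\Gamma'/(T+m)$, that is,

$$\Gamma'-\Gamma\le\frac m{T+m}\Gamma' .$$

Because $m^2/8\le A\le m^2$, we have $m>\sqrt T/2$ and $A\ge m\sqrt T/16$. Hence

$$\varphi_0-\varphi_m\ge\frac E2\ge\frac{T^{3/2}}{32}\,\frac m{T+m}\Gamma' .$$

The last two displays imply (3.8).

*Short cycles: $A\le T/4$.* Here we use the rejected point. Let $a=a_{m+1}=(m+4)/4$, so that $a\le T$. We have $\varphi_m-\psi_{m+1}(y_m)\le\eta_m+b_{m+1}/a$. Use $\psi_{m+1}$ in (3.6) and eliminate $\|v_{m+1}\|^2$ by (3.2). The resulting coefficient of $b_{m+1}$ is $2/(aT)-2/a^2\le0$. Since (3.3) fails for $j=m+1$, we obtain

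$$\Gamma'\le\Big(1-\frac{a-1}{a^2}\Big)\|v_m\|^2+2\eta_m\Big(\frac1{a^2}+\frac1T\Big).$$

Add one quarter of this inequality to three quarters of (3.10). With $\gamma=m/(m+4)^2\le\frac1{16}$, the result is

$$\Gamma'\le(1-\gamma)\|v_m\|^2+2\eta_m\Big(\frac1{4a^2}+\frac1T\Big).$$

Now $A\le2a^2$ and $A\le T/4$, so $A\Gamma'\le(1-\gamma)E$. Thus $E\ge(1+\gamma)A\Gamma'$. Since $\gamma A\ge m/25$ and $T+A\le5T/4$, inequality (3.9) gives

$$\Gamma-\Gamma'\ge\frac m{32T}\Gamma' .$$

Together with $\varphi_m\le\varphi_0$, this implies (3.8). □

We now return to the original numbering of the iterates.

**Lemma 3.3.** *Let $\Delta=f(x_{k_0})-f^*>0$ and $\rho=\|x_{k_0}-x^*\|^2/\Delta$. Then $f(x_k)-f^*\le\Delta/2$ for all $k\ge k_0+C\rho^{2/3}$.*

*Proof.* Smoothness gives $\rho\ge2$. Let $k_1\ge k_0$ satisfy $f(x_{k_1+1})-f^*>\Delta/2$. It suffices to show that $k_1-k_0=O(\rho^{2/3})$. By (2.8)–(2.11), for $k_0\le k\le k_1$ we have

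$$\Delta/2<\varphi(y_k)-f^*\le\Delta,\qquad \|y_k-x^*\|\le\|x_{k_0}-x^*\| .$$

Summing (2.11) with $z=x^*$ gives $\sum_{k_0<k\le k_1}a_k\le\rho$. Hence no cycle has more than $\bar m=\sqrt{8\rho}$ indices in $(k_0,k_1]$.

Call an index $k\in[k_0,k_1]$ *$T$-good* if it ends a cycle and $T^{3/2}\Gamma_T(y_k)\le2\Delta$. By (3.7), every index in this range that ends a cycle is 1-good. By the same inequality, no index is $T$-good when $T>\max\{16,(8\rho)^{2/3}\}$. Within $\bar m$ iterations from $k_0$, we reach either $k_1$ or a 1-good index.

Suppose that $k$ is $(T/4)$-good, where $T\ge4$. Then $T^{3/2}\Gamma_T(y_k)\le16\Delta$, so $W_T(y_k)\le2\Delta$. Consider a subsequent cycle, of length $m$, whose last index is at most $k_1$ and is not $T$-good. By Lemma 3.2, it reduces the nonnegative quantity $W_T$ by at least $2^{-10}\Delta m/(T+\bar m)$. So within $2^{11}(T+\bar m)+\bar m$ iterations from $k$, we reach either $k_1$ or a $T$-good index.

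Apply this for $T=4,16,64,\dots$, up to the first value exceeding $\max\{16,(8\rho)^{2/3}\}$. We conclude that $k_1-k_0=O(\rho^{2/3}+\sqrt\rho\log\rho)=O(\rho^{2/3})$. □

## 4 The Steps of a Monotone Method

We turn to the lower bound, and first fix the class of methods.

**Definition 4.1.** Fix $n$, $L$ and an integer $r\ge0$. A *line search method* is a deterministic algorithm that is given $x_0\in\mathbb R^n$ and keeps a subspace $V$, initially spanned by $x_0$. At iteration $k$ it does the following.

1. It receives $g_k=\nabla f(x_k)$ and adds this vector to $V$.
2. It may add to $V$ up to $r$ further vectors of its own choice.
3. It chooses $x_{k+1}\in V$.

At all times it knows the restriction of $f$ to the current $V$, and it has no other information about $f$. The method is *monotone* if (1.4) holds for every $x_0$ and every $L$-smooth strongly convex $f$.

The case $r=0$ already contains Algorithm 2.2, nonlinear conjugate gradient methods, subspace minimization methods, and BFGS started from a multiple of the identity. Any exact or inexact line search may be used.

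By scaling, we take $L=5$ in this section and the next. The following lemma describes points of a subspace that could be the projection of the minimizer, given what the method has seen.

**Lemma 4.2.** *Let $F$ be 2-smooth and $\mu$-strongly convex on a Euclidean space $M$, with minimum value $U$. Let $x_0,\dots,x_k\in M$ and $g_j=\nabla F(x_j)$, and put*

$$l_j(z)=F(x_j)+g_j^T(z-x_j)+\tfrac18\|g_j\|^2 . \tag{4.1}$$

*Suppose that $z\in M$ and $\max_jl_j(z)<U$. Then there is a 5-smooth strongly convex function $\tilde F$ on $M\times\mathbb R$ such that $\tilde F(\cdot,0)=F$, $\nabla\tilde F(x_j,0)=(g_j,0)$ for all $j$, and the minimizer of $\tilde F$ has the form $(z,t)$.*

*Proof.* Fix $U'$ with $\max_jl_j(z)<U'<U$. Choose $\tau>0$ and then $t>0$ so that

$$\tau^2\le\tfrac12,\qquad \tau^2\|g_0\|^2\le4(U-U'),\qquad \tau t\ge\max_j\big(\|z-x_j\|+\tfrac14\|g_j\|\big).$$

For $x\in M$, write $p=\nabla F(x)$ and $\vartheta=\min_j\|p-g_j\|$. Prescribe the value $F(x)$ and the gradient $G=(p,-\tau\vartheta)$ at each point $X=(x,0)$. Prescribe the value $U'$ and the gradient $0$ at $Z=(z,t)$.

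For two of these data, let $\mathcal D=f_\beta-f_\alpha-G_\alpha^T(X_\beta-X_\alpha)$, and let $\Delta X$, $\Delta G$ be the differences of the points and of the gradients. We claim that there is $s>0$ such that all pairs satisfy

$$\mathcal D\ge\tfrac18\|\Delta G\|^2\qquad\text{and}\qquad\mathcal D\ge s\|\Delta X\|^2 . \tag{4.2}$$

*Both points lie in $M\times\{0\}$.* Then $\mathcal D\ge\frac14\|\Delta p\|^2$ and $\mathcal D\ge\frac\mu2\|\Delta X\|^2$. As $\vartheta$ is 1-Lipschitz in $p$, we have $\|\Delta G\|^2\le2\|\Delta p\|^2$, and (4.2) follows.

*$X_\alpha=Z$ and $X_\beta=(x,0)$.* Then $\mathcal D=F(x)-U'\ge U-U'+\frac14\|p\|^2$. This is at least $\frac18\|G\|^2$, because $\vartheta^2\le2\|p\|^2+2\|g_0\|^2$.

*$X_\alpha=(x,0)$ and $X_\beta=Z$.* Then $\mathcal D=U'-F(x)-p^T(z-x)+\tau t\vartheta$. Take $j$ with $\vartheta=\|p-g_j\|$. We have

$$F(x_j)\ge F(x)+p^T(x_j-x)+\tfrac14\vartheta^2,\qquad \|G\|^2\le(\|g_j\|+\vartheta)^2+\vartheta^2 .$$

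It follows that

$$\mathcal D-\tfrac18\|G\|^2\ge U'-l_j(z)+\vartheta\big(\tau t-\|z-x_j\|-\tfrac14\|g_j\|\big)\ge U'-\max_il_i(z)>0 .$$

In the last two cases, $\mathcal D$ is bounded below by a positive constant. By strong convexity it also grows at least quadratically in $x$. This gives the second inequality in (4.2) and proves the claim.

From (4.2) we get $\mathcal D\ge\frac19\|\Delta G\|^2+\frac s9\|\Delta X\|^2$ and $\Delta G^T\Delta X\ge0$. For sufficiently small $\nu\in(0,\frac12]$, therefore,

$$\mathcal D-\tfrac\nu2\|\Delta X\|^2\ge\tfrac19\|\Delta G-\nu\Delta X\|^2 .$$

So, after $\frac\nu2\|X\|^2$ is subtracted from the data, Lemma 2.1 (rescaled) provides a $\frac92$-smooth convex interpolant. Adding $\frac\nu2\|X\|^2$ back gives $\tilde F$. □

**Lemma 4.3.** *Let a monotone method be applied to a 2-smooth, $\mu$-strongly convex $f$. Let $M$ be a subspace that does not contain $x^*$, and that contains $V$ at the time $x_{k+1}$ is chosen. Let $\hat x$ minimize $f$ on $M$. Then there are weights $w_{kj}\ge0$ such that*

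$$x_{k+1}=x_k-\sum_{j\le k}w_{kj}g_j, \tag{4.3}$$

$$\|x_{k+1}-\hat x\|^2+\frac\mu2\sum_{j\le k}w_{kj}\|x_j-\hat x\|^2\le\|x_k-\hat x\|^2 . \tag{4.4}$$

*Proof.* Let $F$ be the restriction of $f$ to $M$, and let $U=F(\hat x)$. Since $g_j\in M$, we have $\nabla F(x_j)=g_j$. Since $x^*\notin M$, we have $g_j\ne0$, and so $x_j\ne\hat x$. The number $U-F(x_j)-g_j^T(\hat x-x_j)$ is at least $\frac14\|g_j\|^2$ and at least $\frac\mu2\|x_j-\hat x\|^2$. Averaging these bounds gives

$$U-l_j(\hat x)\ge\frac\mu4\|x_j-\hat x\|^2>0 . \tag{4.5}$$

Let $z\in M$ satisfy $\max_jl_j(z)<U$. Take $\tilde F$ from Lemma 4.2, with its last coordinate along a unit vector orthogonal to $M$. Extend it to $\mathbb R^n$ by adding half the squared norm of any remaining coordinates. On this function the method receives the same information as on $f$, so it produces the same points $x_0,\dots,x_{k+1}\in M$. The minimizer now projects onto $z$. Monotonicity and Pythagoras' theorem give $\|x_{k+1}-z\|\le\|x_k-z\|$, that is,

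$$d^T(\bar x-z)\ge0,\qquad\text{where } d=x_k-x_{k+1},\quad \bar x=\tfrac12(x_k+x_{k+1}).$$

By (4.5) and continuity, this inequality holds on the whole polyhedron $\{z\in M:\max_jl_j(z)\le U\}$. The affine form of Farkas' lemma provides $w_{kj}\ge0$ with $d=\sum_jw_{kj}g_j$ and $\sum_jw_{kj}(l_j(\bar x)-U)\ge0$. Finally,

$$\|x_k-\hat x\|^2-\|x_{k+1}-\hat x\|^2=2d^T(\bar x-\hat x)=2\sum_jw_{kj}\big(l_j(\bar x)-l_j(\hat x)\big)\ge2\sum_jw_{kj}\big(U-l_j(\hat x)\big),$$

and (4.4) follows from (4.5). □

Thus a monotone method must give nonnegative weights to all its gradients, and (4.4) limits the weight of those computed far away.

## 5 A Slow Example

Fix a monotone method. Let $\kappa$ be large and $n\ge(r+1)\kappa$, and put

$$N=\lfloor\sqrt{\kappa/5}\rfloor,\qquad \mu=N^{-2}\ge5/\kappa,\qquad K=\lfloor10^{-6}N^{5/4}\rfloor . \tag{5.1}$$

All estimates in this section assume that $N$ exceeds an absolute constant.

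**The function.** For $\xi\in\mathbb R^N$, let

$$h(\xi)=\max\Big\{-\sum_{l=1}^N\omega_l(\xi_l+l)-\tfrac12\|\omega\|^2\ :\ \omega\ge0,\ \sum_l\omega_l=1\Big\}. \tag{5.2}$$

This is a smoothed form of the maximum function of Nemirovski and Yudin (1983). Similar functions were used by Guzmán and Nemirovski (2015) and Drori (2017). It is convex and 1-smooth, and $\nabla h=-\omega$, where the maximizer is

$$\omega_l=\max\{0,\ \theta-l-\xi_l\},\qquad\text{with $\theta$ determined by }\textstyle\sum_l\omega_l=1 . \tag{5.3}$$

Let $\mathcal U$ be the span of the first $K+1$ coordinate vectors, and let $x_0$ be their sum. Let $H$ be the diagonal matrix whose first $K+1$ diagonal entries are

$$\lambda_s=\tfrac12\big(1-\cos(s\pi/K)\big),\qquad s=0,\dots,K,$$

and whose other entries are zero. For orthonormal vectors $e_1,\dots,e_N\in\mathcal U^\perp$, to be chosen below, define

$$f(x)=\frac\mu2\|x\|^2+\frac12x^THx+h(e_1^Tx,\dots,e_N^Tx). \tag{5.4}$$

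This function is $\mu$-strongly convex and 2-smooth. The term $h$ will force the method to rely on recent gradients, and the term $x^THx$ will limit the speed of any method that does so.

Let $M_i=\{x:e_l^Tx=0\text{ for all }l>i\}$, where $i<N$. If $x\in M_i$, then $\omega_{i+1}\le1$ gives $\theta\le i+2$. Hence $\omega_l=0$ for $l\ge i+2$.

We choose the $e_l$ while the method runs, as is usual in such lower bounds. Let $i$ count the vectors chosen so far, starting from $i=0$. All queries are answered with $e_l^Tx=0$ for $l>i$. If a gradient is requested at a point where $\omega_{i+1}>0$, we choose $e_{i+1}$ orthogonal to $V$, $\mathcal U$ and $e_1,\dots,e_i$, and increase $i$ by one. Let $i(k)$ be the count after $g_k$ has been returned.

Stop at the first index $\bar k$ such that $\bar k=K$ or $i(\bar k)=\lfloor N/2\rfloor$, and choose the remaining vectors by the same rule. There is room for these choices, since $V$ lies in the span of $\mathcal U$, the chosen $e_l$ and at most $rK$ other vectors. Every answer agrees with the final function (5.4). For $k<\bar k$, we have $V\subset M_{i(k)}$ when $x_{k+1}$ is chosen.

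**The iterates follow the subspace minimizers.** For $i\le N/2$, the equation

$$\frac\mu{1+\mu}\sum_{l\le i}(\theta-l)+(\theta-i-1)=1$$

has a root $\theta_i\in(i+1,i+2]$, because $\mu i(i+1)/2<1$. Put

$$z^{(i)}=\frac1{1+\mu}\sum_{l\le i}(\theta_i-l)e_l .$$

By (5.3), $\nabla f(z^{(i)})=-(\theta_i-i-1)e_{i+1}\ne0$. Thus $z^{(i)}$ minimizes $f$ on $M_i$, and $x^*\notin M_i$. Lemma 4.3 therefore applies to every step $k<\bar k$, with $\hat x=z_k:=z^{(i(k))}$. We also have

$$i-l\le e_l^Tz^{(i)}\le i+2-l,\qquad l\le i. \tag{5.5}$$

Suppose that the count rises from $i$ to $i+1$ at $x_k\in M_i$. Then $\theta>i+1$ in (5.3), so $\omega_l\le1$ gives $e_l^Tx_k\ge i-l$. Hence $e_l^T(z^{(i)}-x_k)\le2$ for all $l\le i+1$. The coordinates $\delta_l=e_l^T(z^{(i+1)}-z^{(i)})$ lie in $[0,2]$. It follows that

$$\|x_k-z^{(i+1)}\|^2-\|x_k-z^{(i)}\|^2=\sum_{l\le i+1}\delta_l\big(\delta_l+2e_l^T(z^{(i)}-x_k)\big)\le12(i+1).$$

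These increases add up to at most $3N^2$. Also $\|x_0-z^{(0)}\|^2=K+1\le N^2$. Summing (4.4), we obtain

$$\|x_k-z_k\|^2+\frac\mu2\sum_{t<k}\sum_{j\le t}w_{tj}\|x_j-z_t\|^2\le4N^2,\qquad k\le\bar k . \tag{5.6}$$

**Recent gradients carry a large weight.** Suppose, for a contradiction, that $i(\bar k)=\lfloor N/2\rfloor$. Let $S(x)=\sum_le_l^Tx$, so that $|S(x)|\le\sqrt N\|x\|$. By (5.5) and (5.6), both $S(x_k)$ and $S(z_k)$ are within $3N^{3/2}$ of $i(k)^2/2$. In particular,

$$-S(g_j)=1-\mu S(x_j)\le2 . \tag{5.7}$$

Let $B=\lceil2000\sqrt N\rceil$. If $i(k)\ge N/4$ and $i(j)\le i(k)-B$, then $(i(k)^2-i(j)^2)/2\ge BN/8$. For such $j$ and $k$,

$$S(x_k)-S(x_j)\ge\frac{BN}{16},\qquad S(z_k)-S(x_j)\ge\frac{BN}{16}. \tag{5.8}$$

Let $J=\lfloor N/(5B)\rfloor$. For $b=0,\dots,J$, let $k_b$ be the first index with $i(k_b)=\lceil N/4\rceil+bB$. For $1\le b<J$, let *block $b$* consist of the pairs $(k,j)$ with $k_b\le k<k_{b+1}$ and $j\le k$. By (4.3), (5.7) and (5.8), the weights $w_{kj}$ in each block add up to at least $BN/32$.

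Call a pair in block $b$ *old* if $j<k_{b-1}$. For an old pair, (5.8) gives $\|x_j-z_k\|^2\ge B^2N/256$. By (5.6), the total weight of all old pairs is at most $2^{11}N^3/B^2$. So the number of blocks whose old pairs weigh more than $BN/64$ is at most

$$2^{17}N^2/B^3\le N/(30B).$$

At least $N/(8B)$ blocks remain, and each of them satisfies

$$\sum_{k_b\le k<k_{b+1}}\ \sum_{k_{b-1}\le j\le k}w_{kj}\ge\frac{BN}{64}. \tag{5.9}$$

**A polynomial that grows too fast.** By (4.3), the projection of $x_k$ onto $\mathcal U$ is $p_k(\mu I+H)x_0$, where

$$p_0=1,\qquad p_{k+1}(\lambda)=p_k(\lambda)-\lambda\sum_{j\le k}w_{kj}\,p_j(\lambda). \tag{5.10}$$

For $k\le\bar k$ the degree of $p_k$ is at most $K$. Since $z_k\perp\mathcal U$, inequality (5.6) gives $|p_k(\mu+\lambda_s)|\le2N$ for all $s$.

We use a classical property of the Chebyshev polynomial $T_K$ (see Rivlin, 1990). If $p$ has degree at most $K$ and $|p(\cos(s\pi/K))|\le1$ for $s=0,\dots,K$, then $|p(t)|\le T_K(t)$ for all $t\ge1$. Also $T_K(1+2u)\le\exp(2K\sqrt u)$ for $u\ge0$. With $\sigma=N^{-3/2}$ and $P_k=p_k(-\sigma)$, we get

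$$P_k\le2N\,T_K\big(1+2(\sigma+\mu)\big)\le2N\exp\big(3KN^{-3/4}\big)\le2N\exp\big(3\cdot10^{-6}\sqrt N\big). \tag{5.11}$$

On the other hand, the weights in (5.10) are nonnegative, so $1=P_0\le P_1\le\cdots$. Every block satisfying (5.9) gives

$$P_{k_{b+1}}\ge\Big(1+\frac{\sigma BN}{64}\Big)P_{k_{b-1}}\ge3P_{k_{b-1}} .$$

At least $N/(16B)$ of these blocks have indices $b$ of the same parity. Multiplying their inequalities, we find

$$P_{k_J}\ge\exp\Big(\frac N{16B}\Big)\ge\exp\big(2\cdot10^{-5}\sqrt N\big).$$

This contradicts (5.11) for large $N$.

Therefore $\bar k=K$, and $i(k)+1\le N/2$ for all $k\le K$. By (5.5) and (5.6),

$$\|x_k-x_0\|\le\|z_k\|+3N\le(N/2)^{3/2}+3N\le\tfrac12N^{3/2}.$$

The equation $S(\nabla f(x^*))=0$ gives $S(x^*)=N^2$. As $S(x_0)=0$, we have $\|x_0-x^*\|\ge N^{3/2}$. We conclude that

$$\|x_k-x^*\|\ge\tfrac12\|x_0-x^*\|>0,\qquad k\le K . \tag{5.12}$$

## 6 Q-linear convergence with acceleration

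The estimates above give the two main results.

**Theorem 6.1.** *Let $f$ be convex and $L$-smooth on $\mathbb R^n$, let $x^*$ be any minimizer, and let $\{x_k\}$ be generated by Algorithm 2.2 applied to $f/L$. Then $f(x_k)$ and $\|x_k-x^*\|$ are nonincreasing, and*

$$f(x_k)-f^*\le\frac{CL\|x_0-x^*\|^2}{k^{3/2}},\qquad k\ge1 . \tag{6.1}$$

*If $f$ is also $(L/\kappa)$-strongly convex, then*

$$\|x_{k+1}-x^*\|\le\Big(1-\frac1\kappa\Big)\|x_k-x^*\|\qquad\text{for all }k, \tag{6.2}$$

*and, for $0<\epsilon<1$,*

$$\|x_k-x^*\|\le\epsilon\|x_0-x^*\|\qquad\text{for all }k\ge C\kappa^{2/3}\log(2/\epsilon). \tag{6.3}$$

*For this algorithm, the exponents $3/2$ and $2/3$ cannot be improved.*

*Proof.* Take $L=1$ and $R=\|x_0-x^*\|$. The two monotonicity claims follow from (2.8) and (2.11).

By Lemma 3.3, the number of indices with $\delta<f(x_k)-f^*\le2\delta$ is $O((R^2/\delta)^{2/3})$. Summing over $\delta,2\delta,4\delta,\dots$, we get a bound of the same order for the number of indices with $f(x_k)-f^*>\delta$. This proves (6.1).

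Now let $f$ be $\mu$-strongly convex, with $\mu=1/\kappa$. The map $x\mapsto x-\nabla f(x)$ is the gradient of a convex $(1-\mu)$-smooth function. Hence $\|y_k-x^*\|\le(1-\mu)\|x_k-x^*\|$, and (2.10) gives (6.2). Furthermore,

$$\|x_k-x^*\|^2\le2\kappa\big(f(x_k)-f^*\big).$$

By (6.1), the right-hand side is at most $R^2$ after $O(\kappa^{2/3})$ iterations. By Lemma 3.3, in which now $\rho\le2\kappa$, it is then halved every $O(\kappa^{2/3})$ iterations. This proves (6.3).

For the last claim, take $f(x)=\mu x^2/2$ on $\mathbb R$, with $\mu\le\frac12$ and $x_0=1$. A second variable with curvature 1 and initial value 0 may be added without changing the run. Here $\varphi(y)=\nu y^2/2$ with $\nu=\mu/(1-\mu)$, and $g_k=\nu y_k$. As long as the iterates stay in $[\frac12,1]$, all $g_k$ and $v_k$ lie in $[\mu/2,\mu]$.

In the numbering of a cycle, the differences $u_j=v_j-g_j$ satisfy $u_1=0$ and

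$$u_j=\Big(1-\frac1{a_j}\Big)(u_{j-1}+\nu a_jv_j)\ge\frac{j-1}{j+3}u_{j-1}+\frac{j-1}8\mu^2 .$$

By induction, $u_j\ge\mu^2(j-1)(j+4)/48$. Since $\psi_j\le\varphi$ has slope $v_j$, we have $2\eta_j\ge u_j^2/\nu$. Inequality (3.4), whose proof applies to every cycle, now gives $u_j^2\le2(j-1)\mu^3$. Thus $j=O(\kappa^{1/3})$, and each step satisfies

$$0\le x_k-x_{k+1}\le a_{k+1}\mu=O(\kappa^{-2/3}).$$

So $x_k\ge\frac12$ and $f(x_k)\ge1/(8\kappa)$ for all $k\le c\kappa^{2/3}$. □

**Theorem 6.2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $n\ge(r+1)\kappa$. For every monotone line search method in the sense of Definition 4.1, there are an $L$-smooth, $(L/\kappa)$-strongly convex function $f$ and a point $x_0\ne x^*$ such that*

$$\|x_k-x^*\|\ge\frac12\|x_0-x^*\|,\qquad f(x_k)-f^*\ge\frac{L\|x_0-x^*\|^2}{8\kappa} \tag{6.4}$$

*for all $k\le c\kappa^{5/8}$. In particular, for fixed $r$, such methods admit no dimension-independent guarantee of the form $f(x_k)-f^*\le o(k^{-8/5})\,L\|x_0-x^*\|^2$.*

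*Proof.* After scaling to $L=5$, the first inequality is (5.12), with $K$ given by (5.1). The second follows from strong convexity. For the last statement, take $\kappa=(k/c)^{8/5}$. □

## 7 Discussion

Consider deterministic line search methods that know only $L$ and never increase the 2-norm of the error. We have shown that the best worst-case number $k^*(\kappa)$ of iterations needed to halve the initial error, uniformly in the dimension, satisfies

$$c\,\kappa^{5/8}\le k^*(\kappa)\le C\,\kappa^{2/3} \tag{7.1}$$

for large $\kappa$. Thus Q-linear convergence in the 2-norm does not confine a method to the speed of steepest descent. However, no method in this class has, on general smooth strongly convex functions, both the monotonicity and the speed that conjugate gradients have on quadratics.

Algorithm 2.2 satisfies more than (1.4). Taking $z=x_m$ in (2.11) gives $\|x_{k+1}-x_m\|\le\|x_k-x_m\|$ for all $m>k$. The iterates are therefore self-contracted, a property that Böhm and Daniilidis (2020) proved in the same way for the gradient method. By Daniilidis et al. (2015), their total length is at most a constant depending on $n$ times $\|x_0-x^*\|$.

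The exponents in (7.1) differ by $1/24$, and we have not determined the true one. Theorem 6.2 also makes no claim about randomized methods, about methods that are given $\mu$ or $f^*$, or about methods that evaluate gradients at points exempt from (1.4).

## References

[1] J.M. Altschuler and P.A. Parrilo, *Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule*, J. ACM, 72 (2025).

[2] D. Azagra and C. Mudarra, *An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces*, J. Math. Anal. Appl., 446 (2017) 1167-1182.

[3] A. Beck and M. Teboulle, *Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems*, IEEE Trans. Image Process., 18 (2009) 2419-2434.

[4] A. Böhm and A. Daniilidis, *Ubiquitous algorithms in convex optimization generate self-contracted sequences*, arXiv:2003.04201, 2020.

[5] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal., 25 (2015) 1211-1239.

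[6] Y. Drori, *The exact information-based complexity of smooth convex minimization*, J. Complexity, 39 (2017) 1-16.

[7] P. Giselsson and S. Boyd, *Monotonicity and restart in fast gradient methods*, Proc. 53rd IEEE Conference on Decision and Control, 2014.

[8] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015) 1-14.

[9] M.R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952) 409-436.

[10] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100, 2026.

[11] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, (Wiley, New York, 1983).

[12] Yu. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl., 27 (1983) 372-376.

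[13] B. O'Donoghue and E. Candès, *Adaptive restart for accelerated gradient schemes*, Found. Comput. Math., 15 (2015) 715-732.

[14] T.J. Rivlin, *Chebyshev Polynomials, 2nd Edition*, (Wiley, New York, 1990).

[15] M.V. Solodov and B.F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999) 323-345.

[16] W. Su, S. Boyd and E.J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: theory and insights*, J. Mach. Learn. Res., 17(153) (2016) 1-43.

[17] A.B. Taylor, J.M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017) 307-345.

[18] P. Wolfe, *A method of conjugate subgradients for minimizing nondifferentiable functions*, Math. Programming Study, 3 (1975) 145-173.

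[19] Y. Yuan, *A short note on the Q-linear convergence of the steepest descent method*, Math. Program., 123 (2010) 339-343.
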